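\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\betah}{\hat{\beta}}
\newcommand{\one}{\mathbf{1}}


\begin{document}
\title{\Large Bootstrapping equivariant Passing--Bablok regression\\ in quasilinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Confidence intervals for the Passing--Bablok slope are often obtained by the bootstrap. A single fit takes quasilinear time, but refitting on $B$ resamples of $n$ observations costs at least $nB$ operations. We show that this product can be replaced by a sum. We first construct $B$ dependent resamples, each distributed exactly as in Efron's bootstrap. For every statistic, their Monte Carlo variance exceeds that of independent resamples by at most a polylogarithmic factor, and all $B$ resample means can be computed in $\Ot(n+B)$ time. We then compute the percentile interval of the equivariant Passing--Bablok slope to the accuracy of $B$ resamples. The accuracy guarantee holds for every data set. The expected running time is $\Ot(n+B)$ whenever the influence scores of the observations are spread out, which we prove to happen with high probability in a broad class of models with continuous errors. On arbitrary data it is $\Ot(n\sqrt{B}+n^{2/3}B)$.
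\end{abstract}

\section{Introduction}

The regression method of \citet{passing1983} is widely used to compare two measurement procedures which are both subject to error. Its scale equivariant version \citep{bablok1988,dufey2020}, abbreviated ePB, estimates the slope by the median absolute slope over all pairs of observations. \citet{raymaekers2022} reduced the cost of this estimator from quadratic to $\Oh(n\log n)$ expected time, with bootstrap inference as one of their main motivations. The bootstrap nevertheless remains the expensive part of their analysis. For $55808$ patient samples and $1000$ resamples they report $1462$ seconds, and for larger data sets they recommend asymptotic intervals.

A faster fitting algorithm cannot remove this cost. In the bootstrap of \citet{efron1979}, merely drawing $B$ resamples takes $nB$ steps. Moreover, the simulation error in a tail probability is of order $B^{-1/2}$. Bringing it below the error $n^{-1/2}$ of a normal approximation requires $B>n$, at which point the computation is quadratic again.

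Several remedies are known. Balanced and quasi-random resampling \citep{davison1986,do1991} lower the simulation variance, but process every resample in full. Other proposals save time by changing the statistical procedure \citep{kleiner2014,lam2022,domingo2025}. Edgeworth expansions \citep{hall1992} avoid simulation, at the price of a bias which depends on $n$ and on regularity conditions. Direct methods exist for special statistics, such as a sample quantile \citep{schultzberg2022} or a single weighted sum \citep{pitschel2019}. The work closest to ours is that of \citet{droz2018}, who uses the fast Fourier transform (FFT) to evaluate linear permutation statistics on all cyclic shifts of a permutation. Circulant and Toeplitz point sets play a similar role in numerical integration \citep{dick2015,dick2021}. Shifting a bootstrap sample does not give a general variance guarantee, because all shifts have the same multiset of counts. In addition, the ePB slope is not a function of a few linear statistics.

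We prove two results. The first is a resampling scheme in which every resample has exactly Efron's distribution, the Monte Carlo variance of \emph{every} statistic is at most that of $B$ independent resamples, and all resample means are obtained in $\Ot(n+B)$ time. Here and below, $\Ot$ hides powers of $\log(n+B)$. This gives a quasilinear bootstrap for least squares, Deming and reduced major axis regression on any data set. The second result is an algorithm for the percentile interval of the ePB slope, based on unbiased estimates of the bootstrap distribution function. Its running time is governed by the histogram of the influence scores which \citet{raymaekers2022} introduced as a diagnostic. It is $\Ot(n+B)$ with high probability under continuous errors, for all $B$ simultaneously, and $\Ot(n\sqrt B+n^{2/3}B)$ in the worst case. To our knowledge, no such guarantees were known.

Section \ref{sec:methodology} develops the algorithms and states their properties, and Section \ref{sec:conclusion} discusses their limitations. All proofs are given in the supplementary material, which follows the references.

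\section{Methodology}\label{sec:methodology}

\subsection{The bootstrap of the equivariant Passing--Bablok slope}

Fix observations $(x_i,y_i)$, $i=1,\ldots,n$, with $n\geq2$, and let $s_{ij}=(y_j-y_i)/(x_j-x_i)$. We treat ties as in \citet{raymaekers2022}. Pairs of identical points are discarded, other pairs with $x_i=x_j$ have $|s_{ij}|=\infty$, and $\betah$ is the upper median of the remaining $|s_{ij}|$.

An \emph{Efron resample} is a vector $w=(w_1,\ldots,w_n)$, where $w_i$ counts the occurrences of $i$ among $n$ independent uniform draws from $\{1,\ldots,n\}$. Let $\betah(w)$ be the ePB slope of the resample, taken to be $\infty$ if no pair remains. The endpoints of the percentile interval are quantiles of
\[
F(u)=\Prob\big(\betah(w)\leq u\big).
\]
We call $\theta$ an \emph{$\varepsilon$-quantile} at level $\alpha$ if $F(\theta-)-\varepsilon\leq\alpha\leq F(\theta)+\varepsilon$. The usual procedure with $B$ independent resamples achieves $\varepsilon$ of order $B^{-1/2}$.

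For a threshold $0\leq u<\infty$, put $a_{ij}=0$ if the points $i$ and $j$ are identical. Otherwise put $a_{ij}=1$ if $|s_{ij}|\leq u$ and $a_{ij}=-1$ if $|s_{ij}|>u$. An upper median is at most $u$ exactly when more than half of the values are at most $u$. Therefore
\begin{equation}\label{eq:Q}
F(u)=\Prob\big(Q(w)>0\big),\qquad\text{where}\quad Q(w)=\sum_{i,j}a_{ij}w_iw_j .
\end{equation}

Running times count arithmetic operations, comparisons, evaluations of elementary functions and uniform random draws at unit cost. Unless stated otherwise, $C$ denotes an absolute constant which may change from line to line.

\subsection{Resampling in quasilinear time}

We build each resample from a logarithmic number of Poisson samples, which we call \emph{bags}. We first generate the bags for all resamples at once, and then combine them into samples of size exactly $n$.

\subsubsection{Description of the base design}

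Let $B\geq8$ and index the resamples by $r\in\mathbb{Z}_B=\{0,\ldots,B-1\}$, with addition modulo $B$. Put
\[
T=\lceil\log_{3/2}n\rceil,\qquad L=\lceil\log_2B\rceil+1 .
\]
For $t=1,\ldots,T$, let $\phi_t:[0,1)\to\{0,1,\ldots\}$ be the right-continuous quantile function of the Poisson distribution with mean $(2/3)^t$. Independently of each other, take a uniform permutation $\sigma$ of $\mathbb{Z}_B$, uniform shifts $\pi_{it}\in\mathbb{Z}_B$ and uniform numbers $\zeta_{itr}\in[0,1)$. Bag $t$ of resample $r$ contains
\begin{equation}\label{eq:bag}
W_{it}(r)=\phi_t\left(\frac{\sigma(\pi_{it}+r)+\zeta_{itr}}{B}\right)
\end{equation}
copies of observation $i$. This is a Latin hypercube \citep{mckay1979} in which all coordinates read the same permutation, each from its own starting point.

The array (\ref{eq:bag}) need not be written down. Call $[k/B,(k+1)/B)$ cell $k$, and call it \emph{mixed} if $\phi_t$ is not constant on it. A Poisson variable with mean at most one is at least $L$ with probability at most $1/L!\leq1/B$. Hence $\phi_t<L$ outside the last cell, and at most $L$ cells are mixed. Let $\Phi_t(k)$ be the value of $\phi_t$ on cell $\sigma(k)$, or $0$ if that cell is mixed. Then $W_{it}(r)=\Phi_t(\pi_{it}+r)$ for all but at most $L$ values of $r$. Only for these exceptions do we generate $\zeta_{itr}$ and store $W_{it}(r)$. For any coefficients $c_i$,
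\begin{equation}\label{eq:fft}
\sum_i c_i\Phi_t(\pi_{it}+r)=\sum_{k\in\mathbb{Z}_B}\Big(\sum_{i:\,\pi_{it}=k}c_i\Big)\Phi_t(k+r)
\end{equation}
is a cyclic correlation, which the FFT evaluates for all $r$ together.

\subsubsection{Treatment of the resample size}

Taking $c_i=1$ and adding the stored exceptions gives all bag sizes $N_t(r)=\sum_iW_{it}(r)$. For each $r$ we go through $t=1,\ldots,T$ and accept bag $t$ if the total size then remains at most $n$. Let $\delta_t(r)\in\{0,1\}$ record this decision. Any places left at the end are filled with independent uniform draws. The resulting counts have the form
\begin{equation}\label{eq:rep}
w_i(r)=\sum_{t=1}^T\delta_t(r)\,\Phi_t(\pi_{it}+r)+e_i(r),
\end{equation}
where $e_i(r)$ collects the exceptions in accepted bags and the final draws. For each $i$, the nonzero values of $e_i$ are kept in a sorted list.

\begin{theorem}\label{thm:design}
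The vectors $w(r)$, $r\in\mathbb{Z}_B$, have the following properties.
\begin{enumerate}
\item Each $w(r)$ is distributed exactly as an Efron resample $w$.
\item For every real function $f$,
\[
\Var\Big(\frac1B\sum_rf(w(r))\Big)\leq\big(1+14\,T(L+1)^2\big)\,\frac{\Var f(w)}{B}.
\]
\item The representation (\ref{eq:rep}) can be generated in $\Ot(n+B)$ expected time, and each list $e_i$ has expected length $\Ot(1+B/n)$. Afterwards, for any fixed vector $c$ with $m$ nonzero entries, all $B$ sums $\sum_ic_iw_i(r)$ can be computed in $\Ot(m+B)$ expected time.
\end{enumerate}
\end{theorem}

For any integer $B\geq1$, we can thus choose $B'=\Ot(B)$ resamples so that the variance in the second statement is at most $\Var f(w)/B$ for all $f$. We call this a \emph{design of effective size $B$}.

\begin{corollary}\label{cor:means}
Consider a statistic which can be computed in constant time from a fixed number of sample means. On any data set, its values on a design of effective size $B$ can be computed in $\Ot(n+B)$ expected time. At every point, their empirical distribution function is unbiased for the bootstrap distribution function, and its variance is at most that obtained with $B$ independent resamples.
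\end{corollary}

This covers the slope, the intercept and the bias at a medical decision point in least squares, Deming and reduced major axis regression, since these are functions of five sample moments.

\subsection{The Passing--Bablok bootstrap in quasilinear time}

We now fix $u$ and estimate $F(u)$. We split $Q$ into a few large terms, which Theorem \ref{thm:design} evaluates cheaply, and many small terms, which rarely change the sign of $Q$.

\subsubsection{Splitting the pairs into blocks}

Put $p_i=y_i+ux_i$ and $q_i=y_i-ux_i$. Then $a_{ij}=-1$ exactly when $(p_i-p_j)(q_i-q_j)>0$, which is the link with Kendall's correlation used by \citet{dufey2020}. We partition these pairs by the divide-and-conquer method of \citet{bentley1980}.

Write the ranks of the $p_i$ and of the $q_i$ with $\lceil\log_2n\rceil$ binary digits, counting from zero and giving equal ranks to equal values. For digit positions $k$ and $k'$, group the observations which agree in the first $k-1$ digits of $p$ and the first $k'-1$ digits of $q$. Within a group, let $U$ contain the observations whose next digit is $0$ in both ranks, and $V$ those whose next digit is $1$ in both. If neither set is empty, we call $(U,V)$ a \emph{block} with coefficient $-4$. The blocks obtained from $(k,k')$ form a \emph{layer}. One further layer has a block $U=V$ with coefficient $-1$ for each class of identical points, including classes of size one.

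A pair with $p_i<p_j$ and $q_i<q_j$ lies in $U\times V$ for exactly one block, determined by the first digits at which its ranks differ. Denote the blocks by $(U_b,V_b)$ and their coefficients by $\lambda_b$, and write $w[U]=\sum_{i\in U}w_i$. For every real vector $w$ we obtain
\begin{equation}\label{eq:blocks}
Q(w)=\Big(\sum_iw_i\Big)^2+\sum_b\lambda_b\,w[U_b]\,w[V_b].
\end{equation}
The \emph{size} of a block is $m_b=|U_b|+|V_b|$. There are $\Oh(\log^2n)$ layers. Within a layer the sets $U_b\cup V_b$ are disjoint and the sizes sum to at most $2n$. Hence only $\Ot(n/m)$ blocks have size greater than $m$. The blocks are found by sorting in $\Ot(n)$ time, and in the same time they give all the \emph{scores}
\[
d_i=\sum_ja_{ij}.
\]
For $u=\betah$, and apart from slopes equal to $\betah$, the numbers $-d_i/(n-1)$ are the scaled influence scores of \citet{raymaekers2022}.

Let $\one=(1,\ldots,1)$ and $\bar w=w-\one$, and define the contribution of the small blocks as
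\[
R_m(w)=\sum_{b:\,m_b\leq m}\lambda_b\big(\bar w[U_b]\,\bar w[V_b]-|U_b\cap V_b|\big).
\]
A resample has $\sum_i\bar w_i=0$. Expanding $Q(\one+\bar w)$ and applying (\ref{eq:blocks}) to $\bar w$ therefore gives
\begin{equation}\label{eq:coarse}
Q(w)-R_m(w)=A_m+2\sum_id_i\bar w_i+\sum_{b:\,m_b>m}\lambda_b\,\bar w[U_b]\,\bar w[V_b],
\end{equation}
where $A_m=Q(\one)+\sum_{m_b\leq m}\lambda_b|U_b\cap V_b|$ does not depend on $w$. By Theorem \ref{thm:design}, the right hand side can be evaluated on a design of effective size $B$ in $\Ot(n+B+Bn/m)$ expected time. The omitted part is small.

\begin{proposition}\label{prop:residual}
For an Efron resample $w$ and any $m\geq1$,
\[
\Prob\big(|R_m(w)|>C\sqrt{nm}\,\log^6n\big)\leq2n^{-2}.
\]
\end{proposition}

\subsubsection{Description of the multilevel algorithm}

Omitting $R_m$ matters only when $Q(w)$ is close to zero. The probability of this can be bounded from the scores. Let $n_k$ be the number of scores in the bin $[k\sqrt n,(k+1)\sqrt n)$, and define their \emph{spread} as
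\begin{equation}\label{eq:spread}
\gamma(u)=\frac1n\sum_{k\in\mathbb{Z}}\min\big(n_k,\lceil\sqrt n\rceil\big)\in(0,1].
\end{equation}
Up to rounding, this is the area of the normalized histogram of the $d_i/n$ which lies below height one. It is small only if nearly all scores are concentrated in narrow peaks, and it can be computed in $\Ot(n)$ time.

\begin{proposition}\label{prop:smallball}
For an Efron resample $w$ and any real $z$,
\[
\Prob\big(|Q(w)-z|\leq\sqrt n\big)\leq\frac{C\log^7n}{\gamma(u)^{5/2}\,n}.
\]
\end{proposition}

We exploit this through the multilevel Monte Carlo principle \citep{heinrich2001,giles2008}. Let $\nu=\lceil\log_2(2n)\rceil$, and for $j=0,\ldots,\nu$ let $f_j(w)$ be the indicator of $Q(w)-R_{2^j}(w)>0$. Every block has size at least two, so $R_1=0$ and
\begin{equation}\label{eq:telescope}
F(u)=\Exp f_\nu+\sum_{j=0}^{\nu-1}\Exp(f_j-f_{j+1}).
\end{equation}
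The term $f_\nu$ involves a single linear statistic. The differences become more expensive as $j$ decreases, but they are also nonzero less often. Put $v_\nu=1$ and
\[
v_j=\min\left(1,\;\frac{C_0\,2^{j/2}\log^{13}n}{\gamma(u)^{5/2}\,n}\right)\qquad(j<\nu),
\]
where $C_0$ is determined by the constants in Propositions \ref{prop:residual} and \ref{prop:smallball}. We estimate the term with index $j$ in (\ref{eq:telescope}) by its average over a design of effective size $B_j=\lceil(\nu+1)Bv_j\rceil$, using independent designs for different $j$.

\begin{proposition}\label{prop:multilevel}
For any data set, the sum of these averages is unbiased for $F(u)$ and has variance at most $1/B$. It is computed in $\Ot(n+\gamma(u)^{-5/2}B)$ expected time.
\end{proposition}

\subsubsection{Treatment of degenerate data}

The spread can be as small as $n^{-1/2}$, for instance when there are very few distinct observations. We then evaluate $Q$ exactly on every resample of a design. As in the string matching algorithm of \citet{abrahamson1987}, large blocks are handled by the FFT and small blocks are expanded into individual pairs. The pairs can be aggregated, because the first term of (\ref{eq:rep}) depends on $i$ only through its shifts.

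\begin{proposition}\label{prop:worst}
For any data set, an unbiased estimate of $F(u)$ with variance at most $1/B$ can be computed in $\Ot(n\sqrt B+n^{2/3}B)$ expected time.
\end{proposition}

\subsection{Inference}

We obtain a quantile of $F$ by bisection over the ranks of the absolute slopes of the original data. The slope of any given rank is found in $\Oh(n\log n)$ expected time by the algorithm of \citet{raymaekers2022}.

Call a threshold $u$ \emph{central} if $|Q(\one)|\leq n^2/2$. For distinct observations, this means roughly that $u$ lies between the quartiles of the absolute slopes. At other thresholds $F(u)$ is exponentially close to $0$ or $1$. At a central threshold we compute $\gamma(u)$ and apply whichever of Propositions \ref{prop:multilevel} and \ref{prop:worst} has the smaller time bound. Let $\gamma_*$ be the smallest spread over all central thresholds, with $\gamma_*=1$ if there are none.

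\begin{theorem}\label{thm:main}
For any data set, level $\alpha\in(0,1)$ and integer $B\geq1$, the algorithm returns a $B^{-1/2}$-quantile at level $\alpha$ of the bootstrap distribution of the ePB slope, with probability at least $1-1/(n+B)$. Its expected running time is
\[
\Ot\Big(n+\min\big\{\gamma_*^{-5/2}B,\;n\sqrt B+n^{2/3}B\big\}\Big).
\]
\end{theorem}

It remains to show that $\gamma_*$ is usually not small. We now regard the observations as random points $Z_i=(X_i,Y_i)$. Suppose there are a constant $M\geq1$ and a square $D\subset\mathbb{R}^2$, neither depending on $n$, such that:
\begin{itemize}
\item The $Z_i$ are independent and have densities, whose average is at least $1/M$ on $D$.
\item The conditional densities of $Y_i$ given $X_i$, and of $X_i$ given $Y_i$, are at most $M$.
\item $n^{-1}\sum_i\Exp(|X_i|+|Y_i|)\leq M$.
\end{itemize}
An example is the measurement error model with bounded true values and independent normal errors, whose variances may differ but stay bounded away from zero and infinity. The conditions also allow a fixed fraction of outliers. They require neither a linear relation nor a particular ratio of error variances.

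\begin{proposition}\label{prop:model}
Under these conditions, $\gamma_*\geq c/\sqrt{\log n}$ with probability at least $1-C/n$, where $c>0$ and $C$ depend only on $M$ and $D$.
\end{proposition}

\begin{corollary}\label{cor:main}
Under the same conditions, with probability at least $1-C/n$ the data are such that the algorithm of Theorem \ref{thm:main} runs in $\Ot(n+B)$ expected time for every $\alpha$ and every $B$.
\end{corollary}

The model is used only to bound the running time. The accuracy guarantee of Theorem \ref{thm:main} does not depend on it.

\section{Conclusion}\label{sec:conclusion}

The accuracy of $B$ bootstrap resamples can be reached without $B$ passes over the data. For functions of sample means, $\Ot(n+B)$ time suffices on every data set. For the percentile interval of the ePB slope, the same bound holds when the influence scores are spread out, and a polynomial saving remains when they are not. Under continuous errors, the accuracy of $n$ resamples thus costs as much as a single fit, up to logarithmic factors.

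These are complexity results. We have not optimized the logarithmic factors, which are large, and we make no claim about timings at the sample sizes of current clinical studies. The ePB algorithm returns quantiles of the slope rather than individual replicates, and it does not cover the intercept. We do not know whether $\Ot(n+B)$ time is possible for the ePB slope on every data set.

\begin{thebibliography}{99}

\bibitem[Abrahamson(1987)]{abrahamson1987}
Abrahamson, K. (1987). Generalized string matching. \emph{SIAM Journal on Computing} 16, 1039--1051.

\bibitem[Bablok et~al.(1988)]{bablok1988}
Bablok, W., H. Passing, R. Bender, and B. Schneider (1988). A general regression procedure for method transformation. \emph{Journal of Clinical Chemistry and Clinical Biochemistry} 26, 783--790.

\bibitem[Bentley(1980)]{bentley1980}
Bentley, J.~L. (1980). Multidimensional divide-and-conquer. \emph{Communications of the ACM} 23, 214--229.

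\bibitem[Davison et~al.(1986)]{davison1986}
Davison, A.~C., D.~V. Hinkley, and E. Schechtman (1986). Efficient bootstrap simulation. \emph{Biometrika} 73, 555--566.

\bibitem[Dick et~al.(2021)]{dick2021}
Dick, J., T. Goda, and H. Murata (2021). Toeplitz Monte Carlo. \emph{Statistics and Computing} 31, article 1.

\bibitem[Dick et~al.(2015)]{dick2015}
Dick, J., F.~Y. Kuo, Q.~T. Le Gia, and C. Schwab (2015). Fast QMC matrix-vector multiplication. \emph{SIAM Journal on Scientific Computing} 37, A1436--A1450.

\bibitem[Do and Hall(1991)]{do1991}
Do, K.-A. and P. Hall (1991). Quasi-random resampling for the bootstrap. \emph{Statistics and Computing} 1, 13--22.

\bibitem[Domingo-Enrich et~al.(2025)]{domingo2025}
Domingo-Enrich, C., R. Dwivedi, and L. Mackey (2025). Cheap permutation testing. arXiv:2502.07672.

\bibitem[Droz(2018)]{droz2018}
Droz, J.-M. (2018). Fast computation of p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests. arXiv:1807.10046.

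\bibitem[Dufey(2020)]{dufey2020}
Dufey, F. (2020). Derivation of Passing--Bablok regression from Kendall's tau. \emph{The International Journal of Biostatistics} 16(2).

\bibitem[Efron(1979)]{efron1979}
Efron, B. (1979). Bootstrap methods: another look at the jackknife. \emph{The Annals of Statistics} 7, 1--26.

\bibitem[Giles(2008)]{giles2008}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

\bibitem[Hall(1992)]{hall1992}
Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.

\bibitem[Heinrich(2001)]{heinrich2001}
Heinrich, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, LNCS 2179, 58--67. Springer.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

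\bibitem[Kleiner et~al.(2014)]{kleiner2014}
Kleiner, A., A. Talwalkar, P. Sarkar, and M.~I. Jordan (2014). A scalable bootstrap for massive data. \emph{Journal of the Royal Statistical Society B} 76, 795--816.

\bibitem[Lam(2022)]{lam2022}
Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

\bibitem[McKay et~al.(1979)]{mckay1979}
McKay, M.~D., R.~J. Beckman, and W.~J. Conover (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 239--245.

\bibitem[Passing and Bablok(1983)]{passing1983}
Passing, H. and W. Bablok (1983). A new biometrical procedure for testing the equality of measurements from two different analytical methods. \emph{Journal of Clinical Chemistry and Clinical Biochemistry} 21, 709--720.

\bibitem[Pitschel(2019)]{pitschel2019}
Pitschel, T. (2019). Deterministic bootstrapping for a class of bootstrap methods. arXiv:1903.10816.

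\bibitem[Raymaekers and Dufey(2022)]{raymaekers2022}
Raymaekers, J. and F. Dufey (2022). Equivariant Passing--Bablok regression in quasilinear time. arXiv:2202.08060.

\bibitem[Schultzberg and Ankargren(2022)]{schultzberg2022}
Schultzberg, M. and S. Ankargren (2022). Resampling-free bootstrap inference for quantiles. arXiv:2202.10992.

\bibitem[Stein(1987)]{stein1987}
Stein, M. (1987). Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29, 143--151.

\end{thebibliography}

\appendix
\section*{Supplementary material}

\subsection*{Proof of Theorem \ref{thm:design}}

\paragraph{Statement 1.}
Fix $r$ and condition on $\sigma$. The arguments of $\phi_t$ in (\ref{eq:bag}) are independent over $(i,t)$ and uniform on $[0,1)$. The $W_{it}(r)$ are therefore independent Poisson variables with means $(2/3)^t$. Given the sizes $N_1(r),\ldots,N_T(r)$, the bags are the count vectors of independent uniform draws. Acceptance and the number of final draws depend only on these sizes. Given the sizes, $w(r)$ is thus the count vector of exactly $n$ independent uniform draws.

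\paragraph{Statement 2.}
Let $\xi(r)$ be the vector whose coordinates are the $nT$ variables $W_{it}(r)$ and one extra coordinate, a sequence of $n$ uniform indices from which the final draws are read. Then $f(w(r))=G(\xi(r))$ for a fixed bounded function $G$. Given $\sigma$, the sequences $(\xi_\kappa(r))_r$ belonging to different coordinates $\kappa$ are independent. Each $\xi(r)$ has the same product law, which does not depend on $\sigma$.

Take the Hoeffding decomposition $G=\Exp G+\sum_{S\neq\emptyset}G_S$ under this law. Thus $G_S$ depends only on the coordinates in $S$ and has mean zero in each of them, and $\sum_S\|G_S\|^2=\Var f(w)$. If $S\neq S'$, then $\Exp[G_S(\xi(r))G_{S'}(\xi(r'))\mid\sigma]=0$ for all $r,r'$, as one sees by integrating over a coordinate which lies in only one of the two sets. Hence
\begin{equation}\label{eq:anova}
\Var\Big(\sum_rf(w(r))\Big)=\sum_{S\neq\emptyset}\Exp\Big(\sum_rG_S(\xi(r))\Big)^2 .
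\end{equation}

For $S=\{(i,t)\}$ we use stratification, as in \citet{stein1987}. Given $\sigma$ and $\pi_{it}$, the $B$ arguments of $\phi_t$ are independent, with one uniform point in each cell. The sum over $r$ then has mean zero and variance at most $B\|G_S\|^2$. The same bound holds for the extra coordinate, which is independent over $r$.

Now let $|S|\geq2$. For a lag $h\neq0$, let $\rho_t(h)$ be the supremum of
\[
\Exp\big[g(W_{it}(r))\,g'(W_{it}(r+h))\mid\sigma\big]
\]
over functions $g,g'$ with mean zero and variance one. It does not depend on $i$ or $r$. It equals the norm of the conditional expectation operator between the two variables, restricted to centered functions, and is at most one. For the extra coordinate this norm is zero. The function $G_S$ lies in the tensor product of the centered subspaces, and the norm of a tensor product of operators is the product of their norms. Consequently
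\begin{equation}\label{eq:tensor}
\big|\Exp[G_S(\xi(r))\,G_S(\xi(r+h))\mid\sigma]\big|\leq\max_t\rho_t(h)^2\,\|G_S\|^2 .
\end{equation}

To bound $\rho_t(h)$, let $\bar g(k)$ be the average of $g\circ\phi_t$ over cell $k$. The variables $\zeta_{itr}$ are independent over $r$, so the expectation defining $\rho_t(h)$ equals $\Gamma(\bar g,\bar g')/B$, where
\[
\Gamma(\psi,\chi)=\sum_k\psi(\sigma(k))\,\chi(\sigma(k+h)).
\]
Under the uniform measure on $\mathbb{Z}_B$, the function $\bar g$ is centered and has norm at most one. It is determined linearly by $g(0),\ldots,g(L-1)$ and $\bar g(B-1)$. The functions $\bar g$ therefore span a space of centered functions of dimension at most $L+1$, which does not depend on $\sigma$. Bounding the operator norm by the Frobenius norm gives
\[
\rho_t(h)^2\leq B^{-2}\sum_{\psi,\chi}\Gamma(\psi,\chi)^2,
\]
where $\psi$ and $\chi$ range over an orthonormal basis of this space.

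We claim that $\Exp\,\Gamma(\psi,\chi)^2\leq14B$. By Cauchy--Schwarz, each of $\sum|\psi|$, $\sum|\chi|$, $\sum\psi^2$, $\sum\chi^2$ and $\sum|\psi\chi|$ is at most $B$. Write $(B)_j=B(B-1)\cdots(B-j+1)$, and expand the square as a sum over pairs $(k,k')$.
\begin{itemize}
\item At most $3B$ pairs have $k'\in\{k,k+h,k-h\}$. They involve $j\in\{2,3\}$ distinct arguments of $\sigma$, each occurring in at most two factors. Their expectations are at most $B^j/(B)_j\leq2$, since $B\geq8$.
\item The other pairs involve four distinct arguments. Since $\sum\chi=0$, their expectation equals
\[
-\frac1{(B)_4}\sum_{x,y,z\text{ distinct}}\psi(x)\chi(y)\psi(z)\big(\chi(x)+\chi(y)+\chi(z)\big),
\]
which is at most $3B^3/(B)_4\leq8/B$.
\end{itemize}
This proves the claim, and hence $\sum_{h\neq0}\Exp\max_t\rho_t(h)^2\leq14\,T(L+1)^2$. Adding the terms with lag zero to (\ref{eq:tensor}), every summand of (\ref{eq:anova}) is at most $B(1+14\,T(L+1)^2)\|G_S\|^2$. Division by $B^2$ gives the statement.

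\paragraph{Statement 3.}
We first bound the number of final draws in one resample. Put $N_0=n$ and $\mu_t=\Exp N_t=n(2/3)^t$, so that $\mu_T\leq1$. Let $t$ be the last rejected bag, or $t=0$ if none is rejected. After step $t$ at most $N_t$ places are free, and all later bags are accepted. The number of final draws is therefore at most
\[
\sum_{t=0}^T\Big(N_t-\sum_{t'>t}N_{t'}\Big)^+ .
\]
Since $\sum_{t'>t}\mu_{t'}=2\mu_t-2\mu_T$, the expression in parentheses equals $2\mu_T-\mu_t+\omega_t$, where $\omega_t$ is centered with variance at most $3\mu_t$. The inequality $(\omega-\mu)^+\leq\omega^2/(4\mu)$ shows that each summand has mean at most $2+3/4$. The expected number of final draws is thus at most $3(T+1)$. As these draws are uniform, the list $e_i$ has expected length at most $TL+3(T+1)B/n$.

The tables $\Phi_t$ and the shifts take $\Ot(n+B)$ time. The at most $nTL$ exceptions are located through $\sigma^{-1}$. Each is evaluated by sequential search in $\Oh(L)$ expected time, because even on the last cell the mean of $\phi_t$ is at most $L+B\sum_{k>L}1/k!\leq L+1$. The sizes, the decisions $\delta_t(r)$ and the final draws then take $\Ot(n+B)$ expected time.

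For a vector $c$ with $m$ nonzero entries, we compute the $T$ correlations (\ref{eq:fft}), combine them with the $\delta_t(r)$, and scan $m$ lists. This takes $\Ot(m+B+mB/n)=\Ot(m+B)$ expected time. \qed

\medskip
Corollary \ref{cor:means} follows by applying the third statement to each mean, and the first two to indicator functions.

\subsection*{Proof of Proposition \ref{prop:residual}}

First let the $w_i$ be independent Poisson variables with mean one. Their $L^k$ norms satisfy $\|\bar w_i\|_k\leq Ck$. For independent centered variables $\xi_j$ and $k\geq2$, symmetrization and the inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:mz}
\Big\|\sum_j\xi_j\Big\|_k\leq2\sqrt k\,\Big(\sum_j\|\xi_j\|_k^2\Big)^{1/2}.
\end{equation}
Thus $\|\bar w[U]\|_{2k}\leq Ck^{3/2}|U|^{1/2}$. The term of $R_m$ belonging to block $b$ is centered, and by Cauchy--Schwarz its $L^k$ norm is at most $Ck^3m_b$. Within a layer these terms are independent, and $\sum_{m_b\leq m}m_b^2\leq2nm$. Applying (\ref{eq:mz}) in each layer and summing over the layers yields
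\[
\|R_m\|_k\leq Ck^{7/2}\sqrt{nm}\,\log^2n .
\]
Take $k=3\log n$. By Markov's inequality, $|R_m|$ exceeds $e$ times this bound with probability at most $n^{-3}$.

An Efron resample is the Poisson vector conditioned on $\sum_iw_i=n$. This event has probability at least $1/(e\sqrt n)$, so the conditional probability is at most $e\,n^{-5/2}\leq2n^{-2}$. \qed

\subsection*{Proof of Proposition \ref{prop:smallball}}

Write $\gamma=\gamma(u)$. We may assume $\gamma\geq12/\sqrt n$, since the bound is otherwise trivial. Select $\min(n_k,\lceil\sqrt n\rceil)$ observations from bin $k$, for every $k$. This gives a set $S$ of $\gamma n$ observations. An interval $I$ of length $|I|\geq\sqrt n$ meets at most $3|I|/\sqrt n$ bins, so
\begin{equation}\label{eq:flat}
\#\{i\in S:d_i\in I\}\leq6|I| .
\end{equation}
Let $J_1,\ldots,J_n$ be the draws which form $w$.

\paragraph{Intervals of length of order $n$.}
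Apply (\ref{eq:flat}) to the interval of length $\gamma n/12$ centered at the mean score. At least $\gamma n/2$ scores lie outside it, so the variance $\varsigma^2$ of $d_{J_1}$ is at least $(\gamma/2)(\gamma n/24)^2$. The third absolute central moment is at most $2n\varsigma^2$. By the Berry--Esseen theorem, $\sum_ld_{J_l}$ lies in any given interval of length $\ell\geq n$ with probability at most
\[
\frac{C\ell}{\varsigma\sqrt n}\leq\frac{C\ell}{(\gamma n)^{3/2}} .
\]
No block has size greater than $2n$. By (\ref{eq:coarse}), $Q(w)$ is therefore a constant plus $2\sum_ld_{J_l}+R_{2n}(w)$. Proposition \ref{prop:residual} now gives
\begin{equation}\label{eq:wide}
\Prob\big(|Q(w)-z|\leq5n\big)\leq\frac{C\log^6n}{\gamma^{3/2}\sqrt n}.
\end{equation}

\paragraph{The effect of the last draw.}
Write $Q(w)=Q'+2H(J_n)$, where
\[
Q'=\sum_{l,l'<n}a_{J_lJ_{l'}},\qquad H(i)=\sum_{l<n}a_{iJ_l}.
\]
We have $|H(i)|\leq n$ and $\Exp H(i)=(1-1/n)d_i$. By Hoeffding's inequality and a union bound,
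\begin{equation}\label{eq:field}
\max_i|H(i)-d_i|\leq1+\sqrt{6n\log n}
\end{equation}
except with probability $2n^{-2}$.

Let $A$ be the event $|Q(w)-z|\leq\sqrt n$. Condition on $J_1,\ldots,J_{n-1}$, and suppose that they satisfy (\ref{eq:field}). Then $A$ can occur only if $|Q'-z|\leq3n$ and $d_{J_n}$ lies within $C\sqrt{n\log n}$ of $(z-Q')/2$. By (\ref{eq:flat}), the latter happens together with $J_n\in S$ with conditional probability at most $C\sqrt{\log(n)/n}$. The former implies $|Q(w)-z|\leq5n$. Combining this with (\ref{eq:wide}),
\[
\Prob(A,\,J_n\in S)\leq\frac{C\log^7n}{\gamma^{3/2}\,n}.
\]
Finally, let $N_S$ be the number of draws in $S$, which is binomial with mean $\gamma n$. The event $A$ is symmetric in the draws, so $\Exp[N_S1_A]=n\Prob(A,J_n\in S)$. With Chebyshev's inequality,
\[
\Prob(A)\leq\Prob\Big(N_S<\frac{\gamma n}2\Big)+\frac2\gamma\,\Prob(A,J_n\in S)\leq\frac4{\gamma n}+\frac{C\log^7n}{\gamma^{5/2}\,n},
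\]
which proves the proposition. \qed

\subsection*{Proof of Proposition \ref{prop:multilevel}}

Unbiasedness follows from (\ref{eq:telescope}) and the first statement of Theorem \ref{thm:design}.

If $f_j\neq f_{j+1}$, then $|Q|\leq\max(|R_{2^j}|,|R_{2^{j+1}}|)$. By Proposition \ref{prop:residual}, this forces $|Q|\leq C2^{j/2}\sqrt n\log^6n$, except with probability $4n^{-2}$. Cover this range by $\Oh(2^{j/2}\log^6n)$ intervals of length $2\sqrt n$ and apply Proposition \ref{prop:smallball} to each. For a suitable $C_0$ we obtain
\[
\Var(f_j-f_{j+1})\leq\Prob(f_j\neq f_{j+1})\leq v_j .
\]
Also $\Var f_\nu\leq v_\nu$. The designs are independent, so the total variance is at most $\sum_{j=0}^\nu v_j/B_j\leq1/B$.

By (\ref{eq:coarse}), the term with index $\nu$ costs $\Ot(n+B)$. For $j<\nu$ we have $2^j\leq2n$, and the cost is
\[
\Ot\big(n+B_j\,n2^{-j}\big)=\Ot\big(n+Bv_j\,n2^{-j}\big)=\Ot\big(n+\gamma(u)^{-5/2}\,2^{-j/2}B\big).
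\]
Summing over the $\Oh(\log n)$ terms completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:worst}}

Let $B_0=\min(B,\lceil n^{2/3}\rceil)$, and take a design of effective size $B_0$ with $B'=\Ot(B_0)$ resamples. We evaluate (\ref{eq:blocks}) on all of them. Its first term is $n^2$. There are $\Ot(n/\sqrt{B_0})$ blocks of size greater than $\sqrt{B_0}$, and Theorem \ref{thm:design} handles them in $\Ot(n\sqrt{B_0})$ expected time.

The other blocks expand into a list of $\Ot(n\sqrt{B_0})$ products $\lambda_bw_iw_j$. Let $\tilde w_i(r)=w_i(r)-e_i(r)$. For each pair of bags $(t,t')$, let $H_{tt'}(k,h)$ be the sum of the coefficients of the listed products with $\pi_{it}=k$ and $\pi_{jt'}=k+h$. By (\ref{eq:rep}), the sum of $\lambda_b\tilde w_i(r)\tilde w_j(r)$ over the list is
\[
\sum_{t,t'}\delta_t(r)\delta_{t'}(r)\sum_h\sum_kH_{tt'}(k,h)\,\Phi_t(k+r)\,\Phi_{t'}(k+r+h).
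\]
For fixed $t,t',h$, the innermost sum is the cyclic correlation of $H_{tt'}(\cdot,h)$ with $\Phi_t(\cdot)\Phi_{t'}(\cdot+h)$. Building the arrays and computing these $T^2B'$ correlations takes $\Ot(n\sqrt{B_0}+B_0^2)$ time. This is $\Ot(n\sqrt{B_0})$ by the choice of $B_0$.

The correction $w_i(r)w_j(r)-\tilde w_i(r)\tilde w_j(r)$ vanishes unless $r$ occurs in the list $e_i$ or $e_j$. For each product, the expected number of such $r$ is $\Ot(1+B'/n)=\Ot(1)$. Each correction is computed from (\ref{eq:rep}) in $\Ot(1)$ time.

We thus obtain all values $Q(w(r))$ in $\Ot(n\sqrt{B_0})$ expected time. The fraction of positive values is unbiased for $F(u)$ and has variance at most $1/B_0$. Averaging $\lceil B/B_0\rceil$ independent repetitions gives the result. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Put $\varepsilon=B^{-1/2}$. For a given threshold $u$, we first obtain an estimate $\hat F(u)$ which is within $\varepsilon$ of $F(u)$, except with probability $(n+B)^{-3}$. For $u=\infty$ we take $\hat F(u)=1$.

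For finite $u$, the ratio $Q(w)/(n(n-1))$ is a U-statistic of order two in the draws. Its kernel lies in $[-1,1]$ and its mean is $Q(\one)/n^2$. By \citet{hoeffding1963}, it deviates from its mean by at least $1/2$ in a given direction with probability at most $\varepsilon_0=\exp(-\lfloor n/2\rfloor/8)$. If $u$ is not central and $\varepsilon_0\leq\varepsilon$, we can therefore take $\hat F(u)=1$ when $Q(\one)>0$, and $\hat F(u)=0$ otherwise.

In all other cases we use the faster of Propositions \ref{prop:multilevel} and \ref{prop:worst}, with $4B$ in place of $B$. By Chebyshev's inequality, one run is within $\varepsilon$ of $F(u)$ with probability at least $3/4$. The median of $\Oh(\log(n+B))$ independent runs then has the required error probability. At a central threshold, the cost is as stated in the theorem. A threshold which is not central reaches this case only if $\varepsilon<\varepsilon_0$. Then $n=\Oh(\log(2B))$, and Proposition \ref{prop:worst} takes $\Ot(B)$ time.

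Let $\theta_1\leq\cdots\leq\theta_K$ be the absolute slopes of the data, and add $\theta_0=-\infty$ and $\theta_{K+1}=\infty$ with estimates $0$ and $1$. Bisection over the indices, with fresh randomness in each step, uses at most $1+2\log_2n$ estimates. It ends with an index $k$ such that the estimate at $\theta_{k-1}$ is below $\alpha$ and the estimate at $\theta_k$ is at least $\alpha$. All estimates are accurate with probability at least $1-1/(n+B)$. In that case $F(\theta_k)\geq\alpha-\varepsilon$. Since $\betah(w)$ takes values in $\{\theta_1,\ldots,\theta_{K+1}\}$, also $F(\theta_k-)\leq F(\theta_{k-1})\leq\alpha+\varepsilon$. We return $\theta_k$. \qed

\subsection*{Proof of Proposition \ref{prop:model}}

In this proof, $c$ and $C$ are positive constants depending only on $M$ and $D$. We may assume that $n$ is large. The observations are almost surely distinct.

\paragraph{The range of central thresholds.}
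Let $P_u$ be the fraction of pairs with $|s_{ij}|\leq u$, so that $Q(\one)=n(n-1)(2P_u-1)$. Conditioning on $X_i$ and $Z_j$ gives $\Prob(|s_{ij}|\leq u)\leq2Mu\,\Exp|X_i-X_j|$. Hence $\Exp P_u\leq4M^2u$, and symmetrically $\Exp(1-P_u)\leq4M^2/u$.

Put $u_1=40M^2$ and $u_0=1/u_1$. Changing one observation changes $P_u$ by at most $2/n$. By the bounded differences inequality, $P_{u_0}\leq1/5$ and $P_{u_1}\geq4/5$, except with probability $2e^{-n/200}$. As $P_u$ is nondecreasing, all central thresholds then lie in $[u_0,u_1]$.

\paragraph{The population scores.}
Fix $u\in[u_0,u_1]$ and let $\mu$ be the average law of the $Z_i$. In the coordinates $p=y+ux$ and $q=y-ux$, define
\[
g_u(p,q)=-\int\sgn(p-p')\,\sgn(q-q')\,d\mu(p',q').
\]
This is the mean of $a_{ij}$ when point $i$ is at $(p,q)$ and point $j$ is drawn from $\mu$. Both coordinates have densities at most $M$ under $\mu$, so $g_u$ is $2M$-Lipschitz in each of them.

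In these coordinates $D$ contains an axis-parallel square $D'$ of side at least $c$, on which the density of $\mu$ is at least $c$. Let $\eta>0$ be a lower bound for $\mu(D')$ which depends only on $M$ and $D$. The alternating sum of $g_u$ over the four corners of $D'$ has absolute value $4\mu(D')$. On one of the two horizontal edges, the values of $g_u$ at the endpoints therefore differ by at least $2\eta$.

Consider the horizontal segments across $D'$ within distance $\eta/(4M)$ of this edge. Their endpoint values differ from those of the edge by at most $\eta/2$. Hence there is an interval $I_u$ of length $\eta$ which lies in the range of $g_u$ on each of these segments. By the Lipschitz property, the preimage of any interval $I\subset I_u$ has length at least $|I|/(2M)$ on each segment. Integrating over the segments gives
\begin{equation}\label{eq:lower}
\mu\{z\in D:g_u(z)\in I\}\geq c\,|I|\qquad\text{for all intervals }I\subset I_u .
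\end{equation}

\paragraph{The sample scores.}
Take a grid of $\Oh(n)$ thresholds in $[u_0,u_1]$, including both endpoints, with spacing at most $1/n$. Given $Z_i$, the score $d_i(u)$ is a sum of independent signs whose mean is within $1$ of $ng_u(Z_i)$. By Hoeffding's inequality,
\[
|d_i(u)-ng_u(Z_i)|\leq1+\sqrt{6n\log n}
\]
for all $i$ and all grid values $u$, except with probability $C/n$. The scores are nondecreasing in $u$. For a fixed point $z=(x,y)\in D$, the density and moment bounds give
\[
|g_u(z)-g_{u'}(z)|\leq4M|u-u'|\,\frac1n\sum_j\Exp|X_j-x|\leq C|u-u'| .
\]
It follows that for every $u\in[u_0,u_1]$, with $u'$ the largest grid value not exceeding $u$,
\begin{equation}\label{eq:close}
|d_i(u)/n-g_{u'}(Z_i)|\leq\Delta:=C\sqrt{\log(n)/n}\qquad\text{whenever }Z_i\in D .
\end{equation}

For each grid value $u'$, choose $\lfloor\eta/(5\Delta)\rfloor$ subintervals of $I_{u'}$ of length $\Delta$, separated by gaps of length $4\Delta$. For each such interval $I$, count the observations with $Z_i\in D$ and $g_{u'}(Z_i)\in I$. This count is a sum of independent indicators, and by (\ref{eq:lower}) its mean is at least $cn\Delta$. By the Chernoff bound and a union bound, all these counts are at least $c\sqrt n$, except with probability $C/n$.

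By (\ref{eq:close}), observations counted for different intervals have scores $d_i(u)$ at least $2n\Delta\geq\sqrt n$ apart, so they fall in different bins. Each interval therefore contributes at least $\min(c,1)\sqrt n$ to the sum in (\ref{eq:spread}). We conclude that
\[
\gamma(u)\geq\frac{c}{\Delta\sqrt n}\geq\frac{c}{\sqrt{\log n}}
\]
for all $u\in[u_0,u_1]$, and hence for all central thresholds. \qed

\medskip
Corollary \ref{cor:main} follows by inserting this bound in Theorem \ref{thm:main}, since $\gamma_*$ depends neither on $\alpha$ nor on $B$.

\end{document}
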